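# The Censoring Smoothness Needed for Root-n Dimension Reduction in Single-Index Regressions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Inverse censoring probability weighting estimates the central subspace at the root-n rate with no smoothness of the link, provided the censoring distribution follows a correct model. We determine how far that proviso can be relaxed when the structural dimension is one. We assume normal predictors of fixed dimension and bounded conditional densities, with the survival functions and the least squares slope bounded away from zero. The link is otherwise arbitrary. The conditional survival function and density of the censoring time are Hölder in the predictors, with exponents $\alpha\in(0,1]$ and $\gamma\in[0,\alpha]$. We prove that the minimax rate is

$$n^{-\min\{1/2,\ 2\alpha/(1+\alpha-\gamma)\}+o(1)}.$$

Uniform root-n estimation is possible if $3\alpha+\gamma>1$ and impossible if $3\alpha+\gamma<1$, whatever the number of predictors. For every $\alpha<1/2$, the subspace can be estimated polynomially faster than the slope vector that spans it.

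**Keywords:** Censored data; Central subspace; Inverse censoring probability weighting; Minimax lower bound; Single-index model.

## 1. Introduction

Sufficient dimension reduction replaces a predictor vector by a few linear combinations before any regression model is chosen. Inverse regression methods (Li, 1991) suit this purpose because they never estimate the link between those combinations and the response. They are root-n consistent even if the link is nowhere continuous. This article asks when that property survives censoring.

Let $Y$ be a survival time, $C$ a censoring time and $X$ a $p\times1$ predictor, with $Y\perp\!\!\!\perp C\mid X$. We observe $n$ independent copies of $(\tilde Y,\delta,X)$, where $\tilde Y=\min(Y,C)$ and $\delta=I(Y\le C)$. The central subspace $\mathcal S_{Y|X}$ is the smallest subspace onto which $X$ can be projected without losing information about $Y$. Lu and Li (2011) estimate it by the span of inverse censoring probability weighted (ICPW) least squares slopes. Their Theorem 1 gives root-n consistency, first of the slopes and then of the subspace. It leaves the link unrestricted, but their condition (C4) requires a root-n estimator of the conditional censoring distribution, and so in effect a correct censoring model.

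Other methods rely on smoothness or on further structure. Li, Wang and Chen (1999) and Xia, Zhang and Xu (2010) use kernel estimates of the conditional survival or hazard function. Lopez, Patilea and Van Keilegom (2013) impose a dimension reduction on the censoring. Sun et al. (2019) and Zhao, Ma and Lu (2022) obtain root-n estimators with no censoring model, but assume at least two derivatives of the link. Minimax theory for sliced inverse regression, such as that of Huang, Tian and Lin (2023), treats uncensored responses.

The closest lower bound known to us concerns the mean of a response missing at random. Robins et al. (2009) showed that root-n estimation requires the Hölder exponents of the regression function and the propensity score to sum to at least half the covariate dimension. For an arbitrary link and one index, this suggests that the censoring distribution needs half a derivative.

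We show that less is enough, because a link rough enough to interact with the censoring also tends to reveal its own direction. There are three results, all for a single index under conditions (A1)–(A3) below. First, we construct examples that rule out uniform root-n estimation of the subspace when $3\alpha+\gamma<1$. Second, we show that the slope vector does need half a derivative, so the two conclusions of Lu and Li's theorem have different limits. Third, we construct an estimator that attains the exponent of the first lower bound and is root-n consistent when $3\alpha+\gamma>1$.

## 2. Dimension Reduction with an Unknown Censoring Distribution

### 2.1 Lower bounds for the subspace and the slope

Let $X\sim N(0,I_p)$, with density $\varphi$ and fixed $p\ge2$. Follow-up ends at time 1, and both $Y$ and $C$ are truncated there. For $0\le y\le1$, write $S(y,x)=P(Y\ge y\mid X=x)$ and $G(y,x)=P(C\ge y\mid X=x)$. Given $0<\alpha\le1$ and $0\le\gamma\le\alpha$, let $\mathcal P$ be the class of laws satisfying the following conditions.

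- **(A1)** $S=1-\int_0^yf$ and $G=1-\int_0^yg$, with $0\le f,g\le L$ and $S,G\ge1/L$.
- **(A2)** $f(y,x)$ is a measurable function of $(y,\eta^\top x)$ for some unit vector $\eta$, and $\beta=E(XY)$ satisfies $|\beta|\ge\kappa$.
- **(A3)** For all $y,x,x'$, $|G(y,x)-G(y,x')|\le L|x-x'|^\alpha$ and $|g(y,x)-g(y,x')|\le L|x-x'|^\gamma$.

We fix $L$ above, and $\kappa>0$ below, suitable absolute constants. For $\gamma=0$ the second part of (A3) adds nothing to (A1). The case $\gamma=\alpha$ covers proportional hazards censoring with a bounded baseline hazard and an unknown bounded Hölder risk score.

The vector $\beta$ is the first of Lu and Li's slopes under polynomial transformations. Their linearity and coverage conditions hold, and $\mathcal S_{Y|X}=\mathrm{Span}(\beta)=\mathrm{Span}(\eta)$. If $G$ were known, the sample mean of $\delta X\tilde Y/G(\tilde Y,X)$ would be root-n consistent for $\beta$ uniformly over $\mathcal P$. Any slower rate is therefore due to ignorance of $G$.

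Let $\mathcal L(\hat{\mathcal S})$ be the sine of the angle between a line $\hat{\mathcal S}$ and $\mathcal S_{Y|X}$, and put

$$q=\frac{2\alpha}{1+\alpha-\gamma}.$$

Then $q<1/2$ exactly when $3\alpha+\gamma<1$.

**Theorem 1:** *There is $c>0$ such that, for all large $n$,*

$$\inf_{\hat{\mathcal S}}\sup_{P\in\mathcal P}P\left\{\mathcal L(\hat{\mathcal S})\ge c\max\left(n^{-1/2},\frac{n^{-q}}{\log n}\right)\right\}\ge\frac14 .$$

**Theorem 2:** *If $\alpha<1/2$, there is $c>0$ such that, for all large $n$,*

$$\inf_{\hat\beta}\sup_{P\in\mathcal P}P\left\{|\hat\beta-\beta|\ge c\,n^{-2\alpha/(1+2\alpha)}\right\}\ge\frac14 .$$

*This holds even when the central subspace is known.*

All proofs are in the Appendix. Theorem 2 adapts the correlated perturbations of Robins et al. (2009). That construction does not give Theorem 1, since its perturbation of the link is visible in the data and exposes the index. For Theorem 1, we let $S$ and $G$ oscillate in time as well as in the index, a quarter period out of phase. Their interaction imitates a rotation of the central subspace.

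### 2.2 Estimation of the central subspace through local hazards

The estimator improves a preliminary line in finitely many stages. It uses average derivatives (Härdle and Stoker, 1989) and windows that shrink along the current direction (Hristache, Juditsky and Spokoiny, 2001). The local fit is a polynomial version of Beran's (1981) estimator, as in Li and Doss (1995).

A *batch* is a subsample of independent Poisson size with mean $n_0$, disjoint from all other batches. The total size of our batches will exceed $n$ with probability tending to zero, so we treat them as independent Poisson samples.

Fix a smooth radial function $\chi$, supported in a ball of radius $R\ge1$, with $\int|\nabla\chi-\nabla\varphi|\le\kappa/4$. Define

$$M(S)=-\int\nabla\chi(x)\int_0^1S(y,x)\,dy\,dx .$$

Since $\beta=-\int\nabla\varphi\int_0^1S$, we have $|M(S)-\beta|\le\kappa/4$. If $\bar S$ is an average of translates of $S$ by vectors of length $o(1)$, it is still constant in directions orthogonal to $\eta$. Hence

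$$M(\bar S)\in\mathcal S_{Y|X},\qquad |M(\bar S)|\ge\kappa/2. \tag{1}$$

Fix a small $\varepsilon>0$. A stage has a target accuracy $r\in[n^{-1/2},n^{-\alpha/(4p)}]$ and receives a line with loss at most $rn^\varepsilon$. Choose orthonormal coordinates $x=(u,v)\in\mathbb R\times\mathbb R^{p-1}$ with that line as the $u$-axis. The true index is then proportional to $u+\theta^\top v$, with $|\theta|\le2rn^\varepsilon$. Set

$$h=r/\log^2n,\qquad s=n^{-2\varepsilon},\qquad J=\lceil2/\varepsilon\rceil,\qquad n_h=n_0hs^{p-1}.$$

Let $K$ and $k$ be smooth probability densities supported in the unit balls of $\mathbb R$ and $\mathbb R^{p-1}$, with rescalings $K_h$ and $k_s$. Put $K_x(x')=K_h(u'-u)k_s(v'-v)$. Let $m_x(x')$ list the monomials of degree at most $J$ in $(v'-v)/s$, starting with 1. With $N_i$ counting observed failures in $[0,1)$, one batch gives

$$\hat A_x(y)=\frac1{n_0}\sum_i(K_xm_xm_x^\top)(X_i)I(\tilde Y_i\ge y),\qquad \hat a_x(dy)=\frac1{n_0}\sum_i(K_xm_x)(X_i)\,dN_i(y).$$

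Only observations in the ball of radius $2R+4$ will be used. Let $w(y,x)=\varphi(x^\circ)G(y,x)$, where $x^\circ$ is the point of that ball nearest to $x$. The population quantities are

$$A_x=\int K_xm_xm_x^\top wS\,dx',\qquad a_x=\int K_xm_x\,wf\,dx',\qquad \lambda^*(y,x)=e_1^\top A_x(y)^{-1}a_x(y).$$

The eigenvalues of $A_x(y)$ lie in a fixed compact subset of $(0,\infty)$.

We remove the bias of nonlinear operations by the half-sample jackknife (Quenouille, 1956):

$$H[T_1,T_2]=2H\{(T_1+T_2)/2\}-\{H(T_1)+H(T_2)\}/2. \tag{2}$$

Here $H$ is smooth, compactly supported, and equal to the intended function on the possible range of $ET_1$. Apply (2) to matrix inversion and two independent copies of $\hat A_x(y)$, obtaining $\hat B_x(y)$. With a third batch, set

$$\hat\lambda(dy,x)=e_1^\top\hat B_x(y)\hat a_x(dy).$$

Apply (2) to $t\mapsto e^{-t}$ and two independent copies of $\hat\lambda([0,y],x)$, obtaining $\hat S(y,x)$. Finally let $\hat M=M(\hat S)$, computed with $n_0$ a small fixed multiple of $n$.

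### 2.3 Estimation of the central subspace under a rough link

A rough link can bias the direction of $\hat M$. We now build a criterion that locates the direction whenever this bias could be large.

Put $\alpha'=(1-\varepsilon)\alpha$, $\gamma'=(1-\varepsilon)\gamma$ and $\ell=h^{\alpha'-\gamma'}$. For a function $F(y,t)$ on $[0,1]\times\mathbb R$, let $F_j(\xi)$, $j\ge0$, be its orthonormal cosine coefficients in $y$, Fourier transformed unitarily in $t$. With $\langle\xi\rangle=1+h|\xi|$, define

$$W_j(\xi)=\frac1{\langle\xi\rangle^{2\alpha'}+\pi^2j^2\ell^2\langle\xi\rangle^{2\gamma'}},$$

$$\|F\|_-^2=\sum_j\int W_j(\xi)|F_j(\xi)|^2d\xi,\qquad \|F\|_0^2=\sum_j\int W_j(0)|F_j(\xi)|^2d\xi .$$

Both norms are invariant under translation in $t$, and $\|F\|_-\le\|F\|_0\le\|F\|_2$.

Let $\varpi(t)=\exp\{-(|t|-R)_+\log^2n\}$, and let $Z=w(f-S\lambda^*)$ be the population residual. Take $n^{-3}$-nets, of polynomial size, $\Theta$ of $\{|\theta'|\le2rn^\varepsilon\}$ and $\mathcal V$ of $\{|v|\le1\}$. Define

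$$V(\theta')=\max_{v\in\mathcal V}\big\|\varpi(t)\{\lambda^*(y,t-\theta'^\top v,v)-\lambda^*(y,t,0)\}\big\|_0,$$

$$U(\theta')=\Big\|\varpi(t)\int k(v)Z(y,t-\theta'^\top v,v)\,dv\Big\|_-,\qquad Q=C_1V-U,$$

where the constant $C_1$ is fixed in Lemma 4. The term $V$ measures variation of the fitted hazard along level sets of the candidate index. The term $U$ measures how much residual structure is aligned with that index.

Put $\Xi=n^{2/(1+\alpha'-\gamma')}$. For batches with $n_0=n/\log^3n$, set

$$\nu^2=\frac h{n_h}\Big\{\sum_j\int_{|\xi|\le\Xi}W_j^2\,d\xi\Big\}^{1/2},\qquad \tau=\{\nu+(h\Xi)^{-\alpha'}+n^{-0.6}\}\log n .$$

Lemma 5 constructs an estimator $\hat Q$ with error $o(\tau)$ on $\Theta$. We use it in pairwise comparisons, in the spirit of Birgé (2006). Discard $\theta'\in\Theta$ if some $\theta''\in\Theta$ satisfies

$$|\theta''-\theta'|\ge2r\quad\text{and}\quad\hat Q(\theta'')<\hat Q(\theta')-\tau. \tag{3}$$

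Among the remaining lines $\mathrm{Span}\{(1,\theta')\}$, the stage returns the one closest to $\mathrm{Span}(\hat M)$. Any undefined choice is made arbitrarily.

The initial line is $\mathrm{Span}(\hat M)$, computed with $J=0$ and $h=s=n^{-1/(4p)}$. Let $q'=2\alpha'/(1+\alpha'-\gamma')$. Put $r_*=n^{-1/2}$ if $3\alpha+\gamma>1$, and $r_*=n^{-q'+p\varepsilon}$ otherwise. Run stages with targets $r_1=n^{-\alpha/(4p)}$ and $r_{i+1}=\max(r_in^{-\varepsilon/2},r_*)$, ending with the stage whose target is $r_*$. Call the result $\hat{\mathcal S}$.

**Theorem 3:** *The following hold uniformly over $\mathcal P$.*

1. *If $3\alpha+\gamma>1$ and $\varepsilon$ is small enough, then $\mathcal L(\hat{\mathcal S})=O_p(n^{-1/2})$.*
2. *If $3\alpha+\gamma\le1$ and $\varepsilon_0>0$, then $\mathcal L(\hat{\mathcal S})=O_p(n^{-q+\varepsilon_0})$ for small enough $\varepsilon$.*

Theorems 1 and 3 identify the minimax exponent as $\min(1/2,q)$. The critical value of $\alpha$ is $1/3$ when only the censoring survival function is Hölder, and $1/4$ when its density is equally smooth. Between the critical value and $1/2$, the subspace is uniformly root-n estimable although, by Theorem 2, the slope is not.

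The threshold has an informal explanation. Suppose the failure density oscillates with amplitude $a$ on cells of width $h$ in the index and $h^{\alpha-\gamma}$ in time. Pairs of subjects sharing a cell expose the index unless $a^4n^2h^{1+\alpha-\gamma}$ is bounded. Interaction with the censoring rotates the apparent index by about $ah^\alpha$. An undetected rotation is thus at most of order $n^{-1/2}h^{(3\alpha+\gamma-1)/4}$.

## 3. Discussion

In the single-index setting studied here, a correct censoring model can be replaced by slightly more than a third of a derivative without smoothing assumptions on the link. With less than a third and no smoothness of the censoring density, no method is uniformly root-n consistent. When $\alpha<1/2$, no choice of weights gives uniformly root-n slopes, so a root-n result for the subspace cannot be deduced from one for the slopes.

Our estimator serves to show that the lower bound is sharp. It uses the constants of $\mathcal P$ and a grid of size $n^{O(p)}$, and we make no claim about its practical performance or limiting distribution. We have not determined the subpolynomial factors when $3\alpha+\gamma\le1$, so exact root-n estimation on the boundary is open. Structural dimensions above one are also open. There a link may be rough in some directions and smooth in others, and so reveal only part of the subspace.

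## APPENDIX

### A.1 Proof of Theorem 1

Let $\rho(y)=y(1-y)$, let $\Phi$ be the normal distribution function, and put $\eta_\vartheta=(\cos\vartheta,\sin\vartheta,0,\dots,0)^\top$. Let $P_\vartheta$ have failure hazard

$$\lambda_\vartheta(y,x)=1+\rho(y)^2\Phi(\eta_\vartheta^\top x)$$

and censoring hazard $3-\lambda_\vartheta$ on $[0,1)$. Its survival functions satisfy $S_\vartheta G_\vartheta=e^{-3y}$. Both densities lie in $[e^{-2},2]$ and are Lipschitz in $x$. Since $S_\vartheta$ is strictly decreasing in the index for $y>0$, $|\beta|$ is a positive absolute constant. Thus $P_\vartheta$ satisfies (A1)–(A3) with room to spare.

We use Le Cam's inequality in the following form. Suppose $P_\vartheta^n$ is within total variation distance $1/2$ of a mixture of laws $P^n$, with $P\in\mathcal P$ having direction $\eta_0$. Then every estimator has loss at least $(\sin\vartheta)/2$ with probability at least $1/4$ under some member of $\mathcal P$.

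The Kullback–Leibler divergence between the observed laws under $P_\vartheta$ and $P_0$ is $O(\vartheta^2)$. This gives the bound $cn^{-1/2}$. It remains to treat $q<1/2$, in which case $\alpha<1/3$.

*Construction.* Let $h\to0$ and $\ell=h^{\alpha-\gamma}$. Choose a smooth real function $b$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}b(t-j)^2=1$. With independent uniform phases $\phi_{jk}$, define real fields $\zeta_1,\zeta_2$ by

$$\zeta_1+i\zeta_2=\sum_{j,k}b(x_1/h-j)\,b(y/\ell-k)\,e^{i(y/\ell+\phi_{jk})}.$$

At every $(y,x)$,

$$E\zeta_1=E\zeta_2=E(\zeta_1\zeta_2)=0,\qquad E(\zeta_2\,\partial_y\zeta_1)=-1/(2\ell). \tag{4}$$

For a small constant $c$, put $\vartheta=c^2h^\alpha/\log n$. Let $\Delta(x)$ be $\Phi(\eta_\vartheta^\top x)-\Phi(x_1)$, clipped to $[-c^2h^\alpha,c^2h^\alpha]$. The clipping is inactive on $|x|\le\log n$. Define

$$S=S_0+c\ell\rho\,\zeta_1,\qquad G=G_0+2c^{-1}\rho\,e^{-3y}\Delta\,\zeta_2 .$$

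Both perturbations vanish at $y=0$ and $y=1$. They and their $y$-derivatives are $O(c)$, and the first depends on $x$ only through $x_1$. Hence (A1) and (A2) hold for small $c$, with direction $\eta_0$.

For large $n$, the perturbation of $G$ has size $O(ch^\alpha)$ and Lipschitz constant $O(ch^{\alpha-1})$ in $x$. Its $y$-derivative has size $O(ch^\gamma)$ and Lipschitz constant $O(ch^{\gamma-1})$. Considering $|x-x'|\le h$ and $|x-x'|>h$ separately gives (A3). So every realization lies in $\mathcal P$.

*Indistinguishability.* By (4),

$$E(SG)=e^{-3y},\qquad E(fG)=e^{-3y}(\lambda_0+\rho^2\Delta).$$

Also $E(gS)=-\partial_yE(SG)-E(fG)$. The average density of one observation therefore equals that of $P_\vartheta$ on $|x|\le\log n$.

Let $\mathcal E$ be the event that all $|X_i|\le\log n$ and that no two subjects with observed times below 1 have both $|X_{i1}-X_{j1}|\le2h$ and $|\tilde Y_i-\tilde Y_j|\le2\ell$. On $\mathcal E$, different likelihood factors involve disjoint sets of phases, so the mixture density equals the density of $P_\vartheta^n$. The total variation distance is therefore at most

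$$P_\vartheta^n(\mathcal E^c)\le Cn^2h\ell+o(1).$$

Take $n^2h^{1+\alpha-\gamma}$ equal to a small constant. Then $\vartheta\asymp n^{-q}/\log n$, as required. ∎

### A.2 Proof of Theorem 2

Split $[1,2]$ into intervals of length $h$. On each, let $\zeta(x_1)$ be a rescaled copy of a fixed small smooth bump, multiplied by an independent random sign. Set $\zeta=0$ elsewhere. With $T=(1+h^\alpha\zeta^2y^2)^{1/2}$, consider two priors:

$$\text{I: } S=S_0(1+\zeta y),\ \ G=G_0(1+h^\alpha\zeta y);\qquad \text{II: } S=S_0(1+\zeta y)T,\ \ G=G_0T .$$

As in A.1, both are supported in $\mathcal P$ and have direction $\eta_0$. Under either prior,

$$E(SG)=S_0G_0T^2,\qquad E(fG)=f_0G_0T^2-S_0G_0h^\alpha\zeta^2y,$$

so the average laws of one observation agree.

Given the predictors, each mixture is a product over the intervals. The two factors agree on an interval with at most one subject, and they also agree outside $[1,2]$. For equal signs, the conditional densities under I and II are bounded below and differ by $O(h^\alpha)$. By convexity and subadditivity, an interval with $j\ge2$ subjects contributes $O(jh^{2\alpha})$ to the squared Hellinger distance.

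The expected number of subjects who share an interval is at most $n^2h$. So the squared distance is $O(n^2h^{1+2\alpha})$. Choose $h\asymp n^{-2/(1+2\alpha)}$, with $1/h$ an integer, to make the total variation distance at most $1/4$.

For equal signs, the first coordinate of $\beta$ under II exceeds that under I by

$$\int x_1\varphi(x)\int_0^1S_0(1+\zeta y)(T-1)\,dy\,dx\ge c\,h^\alpha .$$

Under either prior this coordinate has variance $O(h)$, which is $o(h^{2\alpha})$ because $\alpha<1/2$. The priors thus concentrate near two values at least $ch^\alpha$ apart, and Le Cam's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Constants in $\lesssim$ are uniform over $\mathcal P$, and $n$ is large. We condition on the line received by the stage. Take $\varepsilon$ small enough that $rn^\varepsilon\le n^{-\varepsilon}$ and $n_h\ge n^{0.4}$. The function $w$ is bounded above and away from zero, and is Lipschitz in $y$. The pair $(w,\partial_yw)$ satisfies (A3) with another constant.

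**Lemma 1:** *For $|u|\le R+2$ and $|v|\le R$, the measure $E\hat\lambda(dy,x)$ has density $\lambda^*+O(n^{-0.6})$, and*

$$\mathrm{Var}\int\psi(y)\hat\lambda(dy,x)\lesssim\|\psi\|_2^2/n_h. \tag{5}$$

*Moreover, $\hat M=M(S^*)+O_p(n^{-1/2})$, where $S^*=\exp(-\int_0^y\lambda^*)$.*

*Proof.* Suppose $T_1,T_2$ are independent copies with mean $T$ and fourth central moment $O(n_h^{-2})$. The quadratic term in the Taylor expansion of (2) is $\frac12H''(T)(T_1-T,T_2-T)$, which has mean zero. So (2) is bounded, has mean $H(T)+O(n_h^{-3/2})$, and has fourth central moment $O(n_h^{-2})$.

The Poisson cumulant formula shows that this applies to $\hat A_x(y)$, which gives the mean of $\hat\lambda$. Next write

$$\hat\lambda-E\hat\lambda=e_1^\top\hat B_x(\hat a_x-a_x\,dy)+e_1^\top(\hat B_x-E\hat B_x)a_x\,dy .$$

Apply the cumulant formula to the first term, conditionally on $\hat B_x$, and Minkowski's inequality to the second. This gives (5), and a fourth central moment $O(n_h^{-2})$ for $\hat\lambda([0,y],x)$.

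Hence $\hat S$ has mean $S^*+O(n^{-0.6})$ and variance $O(n_h^{-1})$. Its values at points with disjoint windows are independent. Therefore $\mathrm{Var}(\hat M)\lesssim hs^{p-1}/n_h\lesssim1/n$. ∎

We next describe multiplication in the two norms. For $\mu(y,t)$, let $[\mu]$ be the least constant such that, for all $y$, $t$ and $|z|\le1$,

$$|\mu|+\ell|\partial_y\mu|\le[\mu],\qquad|\mu(y,t+hz)-\mu(y,t)|\le[\mu]|z|^\alpha,$$

$$\ell|\partial_y\mu(y,t+hz)-\partial_y\mu(y,t)|\le[\mu]|z|^\gamma .$$

**Lemma 2:** *We have $\|\mu F\|_0\lesssim\sup(|\mu|+\ell|\partial_y\mu|)\|F\|_0$ and $\|\mu F\|_-\lesssim[\mu]\|F\|_-$. Translating $F$ in $t$ by $O(n^{-\varepsilon})$ changes $\|\varpi F\|_0$ and $\|\varpi F\|_-$ by at most a constant factor.*

*Proof.* For a function of $y$, let $|\psi|_1^2=\int_0^1\{\psi^2+\ell^2(\partial_y\psi)^2\}dy$. The dual of $\|\cdot\|_0$ is $\{\int|\psi(\cdot,t)|_1^2dt\}^{1/2}$. The dual of $\|\cdot\|_-$ is equivalent to

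$$\|\psi\|_+=\|\psi\|_{(\alpha')}+\ell\|\partial_y\psi\|_{(\gamma')}.$$

Here $\|\psi\|_{(0)}=\|\psi\|_2$ and, for $0<a<1$,

$$\|\psi\|_{(a)}^2=\|\psi\|_2^2+\int_{-1}^1\|\psi(\cdot,\cdot+hz)-\psi\|_2^2\,|z|^{-1-2a}dz. \tag{6}$$

Indeed, by Plancherel's theorem, (6) has Fourier weight comparable to $\langle\xi\rangle^{2a}$.

The product rule now gives both multiplier bounds in the dual norms. The integrals in $z$ converge because $\gamma'\le\alpha'<\alpha$, and either $\gamma'<\gamma$ or $\gamma'=0$. The last claim follows because $[\varpi(\cdot+z)/\varpi]\lesssim1$ for $z=O(n^{-\varepsilon})$. ∎

On any line parallel to the $u$-axis, (A3) gives $[w]\lesssim1$ and

$$[w(\cdot,\cdot+x_0)-w]\lesssim d^\alpha+\ell d^\gamma\lesssim d^{\alpha'}\qquad\text{if }\max(h,|x_0|)\le d\le1. \tag{7}$$

From now on, regard $S$ and $f$ as functions of $y$ and $t=u+\theta^\top v$, and suppress $y$. Put $\bar S(t)=\int K(z)S(t+hz)dz$, define $\bar f$ in the same way, and let $\bar\lambda=\bar f/\bar S$. Then $\bar S=\exp(-\int_0^y\bar\lambda)$ and $|\partial_t^j\bar\lambda|\lesssim h^{-j}$. Define

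$$D=f-S\bar\lambda,\qquad\omega=\sup_{|z|\le1}\|\varpi\{\bar\lambda(\cdot+hz)-\bar\lambda\}\|_0,\qquad\Gamma=\omega+\|\varpi D\|_- .$$

The number $\Gamma$ measures the roughness of the link. The next two lemmas show that it bounds the bias of $\hat M$ from above and the separation given by $Q$ from below. Write $b_n=h^{\alpha'}\Gamma+n^{-1}$.

**Lemma 3:** *Uniformly in $|v|\le R$,*

$$\|\varpi\{\lambda^*(\cdot,v)-\bar\lambda(\cdot+\theta^\top v)\}\|_0\lesssim b_n .$$

*Consequently $|M(S^*)-M(\bar S)|\lesssim b_n$.*

*Proof.* On $|v'-v|\le s$, the function $v'\mapsto\bar\lambda(u+\theta^\top v')$ differs from its Taylor polynomial of degree $J$ by $O\{(|\theta|s/h)^{J+1}\}=O(n^{-1})$. The local fit reproduces polynomials in $v'$. Thus

$$\lambda^*(u,v)-\bar\lambda(u+\theta^\top v)=e_1^\top A_x^{-1}\int k_s(v'-v)\,m_x\,B_{v'}(u+\theta^\top v')\,dv'+O(n^{-1}),$$

where, writing $w(t)$ for $w(t-\theta^\top v',v')$,

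$$B_{v'}(t)=\int K_h(t'-t)\,w(t')\{f(t')-S(t')\bar\lambda(t)\}\,dt'.$$

The matrix $A_x^{-1}$ is bounded and Lipschitz in $y$. By Lemma 2 it suffices to show $\|\varpi B_{v'}\|_0\lesssim h^{\alpha'}\Gamma$.

The expression in braces has $K_h$-average zero. Hence

$$B_{v'}(t)=\int K_h(t'-t)\{w(t')-w(t)\}\big[D(t')+S(t')\{\bar\lambda(t')-\bar\lambda(t)\}\big]dt'.$$

By (7) and Lemma 2, the second term in brackets contributes $O(h^{\alpha'}\omega)$.

For the term containing $D$, take $\psi$ with $\int|\psi(\cdot,t)|_1^2dt\le1$. Pairing this term with $\varpi\psi$ gives $\iint\varpi D\Psi$, where

$$\Psi(t')=\frac1h\int\mu_t(t')\psi(t)\,dt,\qquad\mu_t(t')=K\Big(\frac{t'-t}h\Big)\{w(t')-w(t)\}\frac{\varpi(t)}{\varpi(t')}.$$

The function $\mu_t$ is supported in $|t'-t|\le h$, and $[\mu_t]\lesssim h^\alpha+\ell h^\gamma\lesssim h^{\alpha'}$. Let

$$\bar\psi(t')=h^{-1}\int_{|t-t'|\le2h}|\psi(\cdot,t)|_1dt,$$

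so that $\|\bar\psi\|_2\le4$. In $L^2(dy)$, both $\Psi(t')$ and $\ell\partial_y\Psi(t')$ are $O\{h^{\alpha'}\bar\psi(t')\}$. Their increments from $t'$ to $t'+hz$ satisfy the same bound multiplied by $|z|^\alpha$ and $|z|^\gamma$, respectively. By (6), $\|\Psi\|_+\lesssim h^{\alpha'}$. So this term contributes $O(h^{\alpha'}\|\varpi D\|_-)$, proving the first claim.

By the mean value theorem, $S^*-\bar S=c(y,x)\int_0^y(\lambda^*-\bar\lambda)$ with $c$ bounded. Hence $\int_0^1(S^*-\bar S)dy$ is the integral of $\lambda^*-\bar\lambda$ against a bounded function that is Lipschitz in $y$. Since $\varpi(u)=1$ on the support of $\chi$, duality gives the second claim. ∎

**Lemma 4:** *There are constants $C_1,c_1>0$ such that $Q(\theta')-Q(\theta)\ge c_1\Gamma-O(n^{-1})$ whenever $|\theta'|\le2rn^\varepsilon$ and $|\theta'-\theta|\ge r$.*

*Proof.* Let $\Delta=\theta-\theta'$. By Lemmas 2 and 3, replacing $\lambda^*(t-\theta'^\top v,v)$ by $\bar\lambda(t+\Delta^\top v)$ changes $U$ and $V$ by $O(b_n)$. This replacement turns $Z$ into $wD$, and is also valid at $\theta'=\theta$.

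Since $|\Delta|\ge h$, the numbers $\Delta^\top v$ for $v\in\mathcal V$ come within $n^{-3}$ of every point of $[-h,h]$. As $\bar\lambda$ has Lipschitz constant $O(1/h)$,

$$V(\theta)\lesssim b_n,\qquad V(\theta')\ge\omega-O(b_n). \tag{8}$$

At $\theta$, the integral in $U$ becomes $\bar wD$, where $\bar w(t)=\int k(v)w(t-\theta^\top v,v)dv$. Since $[1/\bar w]\lesssim1$,

$$U(\theta)\ge c\|\varpi D\|_--O(b_n). \tag{9}$$

At $\theta'$, put $\mu_v(t)=k(v)w(t-\theta'^\top v,v)$ and $v_0=h\Delta/|\Delta|^2$, so that $|v_0|\le\log^{-2}n$. Translate $v$ by $zv_0$ and average over $z$ with weight $K$. This gives

$$\int\mu_v(t)D(t+\Delta^\top v)\,dv=\iint K(z)\,\mu_{v+zv_0}(t)\,D(t+\Delta^\top v+hz)\,dz\,dv .$$

By (7) and the smoothness of $k$, $[\mu_{v+zv_0}-\mu_v]=o(1)$ uniformly. Replacing $\mu_{v+zv_0}$ by $\mu_v$ therefore changes the weighted norm by $o(1)\|\varpi D\|_-$. What remains is an integral of bounded multipliers times translates of

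$$\int K(z)D(t+hz)\,dz=\int K(z)S(t+hz)\{\bar\lambda(t)-\bar\lambda(t+hz)\}\,dz,$$

whose weighted $\|\cdot\|_0$ norm is $O(\omega)$. Thus, for a constant $C_0$,

$$U(\theta')\le C_0\omega+o(1)\Gamma+O(b_n). \tag{10}$$

Take $C_1=C_0+1$ and combine (8)–(10), noting that $b_n=o(1)\Gamma+n^{-1}$. ∎

**Lemma 5:** *From $O(\log^2n)$ batches with $n_0=n/\log^3n$, one can construct $\hat Q$ such that $\max_\Theta|\hat Q-Q|\lesssim\tau/\log n$ with probability tending to one. If $\theta_0\in\Theta$ is nearest to $\theta$, then $|Q(\theta_0)-Q(\theta)|\lesssim\tau/\log n$.*

*Proof.* All functions in $U$ and $V$ are bounded, and $\|\varpi\|_2\lesssim1$. Restricting the norm in $U$ to $|\xi|\le\Xi$ therefore changes it by $O\{(h\Xi)^{-\alpha'}\}$. The restricted $U$ has Lipschitz constant $O(\Xi)=O(n^2)$ in $\theta'$. Also $|\partial_u\lambda^*|\lesssim1/h$, so $V$ has Lipschitz constant $O(1/h)$. This proves the second claim.

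Keep the frequency restriction, set $\varpi$ to zero outside $|t|\le R+1$, and replace $\lambda^*$ by the density of $E\hat\lambda$. The last two changes cost $O(n^{-0.6})$. Each quantity to be estimated is now the norm of an element $T$ of a Hilbert space. We exhibit an unbiased estimator $\hat T$ whose covariance operator $\Sigma$ has Hilbert–Schmidt norm $\|\Sigma\|_{HS}\lesssim\nu^2$. We use the fact that this norm is monotone on positive operators.

*The terms of $V$.* Substitute $\hat\lambda$ for $\lambda^*$. The covariance of a difference is at most twice the sum of the two covariances, so each term can be treated separately. By (5), at fixed $t$ its covariance is dominated by $Cn_h^{-1}\mathrm{diag}\{W_j(0)\}$, which has Hilbert–Schmidt norm $O(n_h^{-1}\ell^{-1/2})$. The cross-covariance at $t$ and $t'$ satisfies the same norm bound, and vanishes when $|t-t'|>2h$. Hence

$$\|\Sigma\|_{HS}^2\lesssim h/(n_h^2\ell)\lesssim\nu^4.$$

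The last inequality follows by keeping only $j\le1/\ell$ and $|\xi|\le1/h$ in the definition of $\nu$.

*The term $U$.* With a further batch, and $X_i=(u_i,v_i)$, define the random measure $\hat T$ by

$$\int\psi\,d\hat T=\frac1{n_0}\sum_ik(v_i)\varpi(t_i)\int\psi(y,t_i)\{dN_i(y)-I(\tilde Y_i\ge y)\hat\lambda(dy,X_i)\},$$

where $t_i=u_i+\theta'^\top v_i$. It is unbiased. Let $\Pi$ denote restriction to $|t|\le R+1$. By (5), the expected conditional variance given $\hat\lambda$ is $O(\|\Pi\psi\|_2^2/n_0)$. Up to sign, the random part of the conditional mean is

$$\int k(v)\int\varpi(t)\int\psi\,wS\,\hat\lambda(dy,t-\theta'^\top v,v)\,dt\,dv .$$

For each $v$, the innermost integrals are independent when their values of $t$ differ by more than $2h$. By (5) and Jensen's inequality, the variance is $O\{(h/n_h)\|\Pi\psi\|_2^2\}$.

Since $1/n_0\le h/n_h$, we obtain $\Sigma\le C(h/n_h)W^{1/2}\Pi W^{1/2}$, where $W$ is the Fourier multiplier $W_j(\xi)I(|\xi|\le\Xi)$. Finally,

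$$\|W^{1/2}\Pi W^{1/2}\|_{HS}^2=\|\Pi W\Pi\|_{HS}^2\le\|\Pi W\|_{HS}^2\lesssim\sum_j\int_{|\xi|\le\Xi}W_j^2\,d\xi ,$$

so again $\|\Sigma\|_{HS}\lesssim\nu^2$.

*Estimating the norms.* For independent copies, $\langle\hat T_1,\hat T_2\rangle$ has mean $\|T\|^2$ and variance

$$2\langle T,\Sigma T\rangle+\|\Sigma\|_{HS}^2\lesssim\nu^2\|T\|^2+\nu^4 .$$

By Chebyshev's inequality, $\langle\hat T_1,\hat T_2\rangle_+^{1/2}$ is within $C\nu$ of $\|T\|$ with probability at least $3/4$. Take the median of $\lceil\log^2n\rceil$ independent repetitions, a device of Nemirovsky and Yudin (1983). Hoeffding's inequality bounds its failure probability by $e^{-c\log^2n}$. Define $\hat Q$ by inserting these medians into $Q$. A union bound over $\Theta\times\mathcal V$ finishes the proof. ∎

**Accuracy of one stage.** We show that a stage returns a line with loss $O_p(r)$, provided $h^{\alpha'}\tau\lesssim r$. On the event in Lemma 5, Lemma 4 gives

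$$\hat Q(\theta')-\hat Q(\theta_0)\ge c_1\Gamma-o(\tau)\qquad\text{for all }\theta'\in\Theta\text{ with }|\theta'-\theta_0|\ge2r .$$

In particular, rule (3) does not discard $\theta_0$. There are two cases.

If $c_1\Gamma\ge2\tau$, comparison with $\theta_0$ discards every $\theta'$ at distance at least $2r$ from it. The returned line then has loss at most $3r$.

If $c_1\Gamma<2\tau$, Lemmas 1 and 3 give

$$|\hat M-M(\bar S)|\lesssim h^{\alpha'}\tau+O_p(n^{-1/2})=O_p(r).$$

By (1), $\mathrm{Span}(\hat M)$ has loss $O_p(r)$. Since $\theta_0$ remains a candidate, the returned line has at most twice that loss plus $n^{-3}$.

**Verification of $h^{\alpha'}\tau\lesssim r$.** Write $\sigma=3\alpha'+\gamma'-1$. Summing over $j$ gives $\sum_jW_j^2\lesssim\ell^{-1}\langle\xi\rangle^{-1-\sigma}$. Therefore

$$h^{2\alpha'}\nu^2\lesssim\frac{\log^3n}{ns^{p-1}}\Big\{h^\sigma\int_0^{h\Xi}(1+z)^{-1-\sigma}dz\Big\}^{1/2}. \tag{11}$$

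Also $h^{\alpha'}(h\Xi)^{-\alpha'}=n^{-q'}$.

If $3\alpha+\gamma>1$, choose $\varepsilon$ so small that $p\varepsilon<\alpha\sigma/(16p)$. Then $\sigma>0$, $q'>1/2$, and the integral in (11) is bounded. Since $h\le n^{-\alpha/(4p)}$, we get $h^{\alpha'}\tau=o(n^{-1/2})$.

If $3\alpha+\gamma\le1$, then $\sigma<0$ and the quantity in braces is $O(\Xi^{-\sigma})$. Since $n^{-1}\Xi^{-\sigma/2}=n^{-2q'}$, we get $h^{\alpha'}\tau\lesssim n^{-q'+p\varepsilon}$.

In both cases $h^{\alpha'}\tau\lesssim r_*\le r$.

**Initialization and iteration.** For the initial estimator, let $\tilde S$ and $\tilde f$ be the $K_x$-averages of $S$ and $f$. Here $J=0$ and $w$ varies by $O(h^\alpha)$ within a window. So $\lambda^*=\tilde f/\tilde S+O(h^\alpha)$ and $S^*=\tilde S+O(h^\alpha)$. Lemma 1 does not use the accuracy of an input line, and together with (1) it gives initial loss $O_p(n^{-\alpha/(4p)})$.

This loss is at most $r_1n^\varepsilon$ with probability tending to one. Likewise, a loss $O_p(r_i)$ is at most $r_{i+1}n^\varepsilon$ with probability tending to one. The number of stages is bounded, so induction gives final loss $O_p(r_*)$. This proves part 1. Part 2 follows because $q'-p\varepsilon\to q$ as $\varepsilon\to0$. ∎

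## REFERENCES

- Beran R. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley; 1981.
- Birgé L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. 2006; 42:273–325.
- Härdle W, Stoker TM. Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*. 1989; 84:986–995.
- Hristache M, Juditsky A, Spokoiny V. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*. 2001; 29:595–623.
- Huang D, Tian S, Lin Q. On the structural dimension of sliced inverse regression. arXiv:2305.04340; 2023.
- Li G, Doss H. An approach to nonparametric regression for life history data using local linear fitting. *Annals of Statistics*. 1995; 23:787–823.
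- Li KC. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*. 1991; 86:316–327.
- Li KC, Wang JL, Chen CH. Dimension reduction for censored regression data. *Annals of Statistics*. 1999; 27:1–23.
- Lopez O, Patilea V, Van Keilegom I. Single index regression models in the presence of censoring depending on the covariates. *Bernoulli*. 2013; 19:721–747.
- Lu W, Li L. Sufficient dimension reduction for censored regressions. *Biometrics*. 2011; 67:513–523.
- Nemirovsky AS, Yudin DB. *Problem Complexity and Method Efficiency in Optimization*. Wiley; 1983.
- Quenouille MH. Notes on bias in estimation. *Biometrika*. 1956; 43:353–360.
- Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electronic Journal of Statistics*. 2009; 3:1305–1321.
- Sun Q, Zhu R, Wang T, Zeng D. Counting process-based dimension reduction methods for censored outcomes. *Biometrika*. 2019; 106:181–196.
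- Xia Y, Zhang D, Xu J. Dimension reduction and semiparametric estimation of survival models. *Journal of the American Statistical Association*. 2010; 105:278–290.
- Zhao G, Ma Y, Lu W. Efficient estimation for dimension reduction with censored survival data. *Statistica Sinica*. 2022; 32:2359–2380.
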